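# THE SHARP ALMOST EVERYWHERE MODULUS OF CONTINUITY OF RELAXED MONOTONE MAPPINGS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A monotone mapping on $\mathbb R^n$ is differentiable almost everywhere. The aim of this paper is to find what remains of this for relaxed monotone mappings, which satisfy only $\langle Tx-Ty,x-y\rangle\ge-c\|x-y\|^p$ with $1<p<2$. We prove that a positive nondecreasing function $\omega$ is, almost everywhere, a pointwise modulus of continuity of every such mapping if and only if $\int_0^1\omega(t)^{-1/(p-1)}dt<\infty$. There is a corresponding test for Hausdorff measures of dimension between $n-1$ and $n$. On an open domain, the points of Hölder continuity of order $p-1$ may form a null set, but they always have Hausdorff dimension $n$. Those with Hölder constant at most $Kc$ have worst-case codimension of exact order $K^{-1/(p-1)}$ as $K\to\infty$. As applications, we treat resolvents of mixed equilibrium problems and paraconvex functions in $\mathbb R^n$.

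*Key words and phrases:* Relaxed monotone mappings, mixed equilibrium problems, resolvents, Mignot's theorem, Hausdorff dimension, paraconvex functions.

*2020 Mathematics Subject Classification.* Primary 47H05, 26B35. Secondary 28A78, 49J40.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in $\mathbb R^n$. Following Fang and Huang [6], a mapping $T:C\to\mathbb R^n$ is called *relaxed $\eta$-$\alpha$ monotone* if

$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\quad\forall x,y\in C,$$

where $\eta:C\times C\to\mathbb R^n$, and $\alpha:\mathbb R^n\to\mathbb R$ is positively homogeneous of degree $p>1$. We always assume that $\alpha(z)\ge-c\|z\|^p$ for some $c>0$. This holds whenever $\alpha$ is lower semicontinuous.

We also need multivalued mappings. Let $\mathcal R(p,c)$ be the class of mappings $M:E\to2^{\mathbb R^n}$, with nonempty values on a set $E\subset\mathbb R^n$, such that

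$$\langle u-v,x-y\rangle\ge-c\|x-y\|^p\quad\forall x,y\in E,\ u\in Mx,\ v\in My.\tag{1.1}$$

With $B(x,t)$ denoting the closed ball, we put

$$\operatorname{osc}_M(x,t)=\operatorname{diam}M(E\cap B(x,t)).$$

We say that $M$ is *$\theta$-Hölder at $x$* if $\operatorname{osc}_M(x,t)=O(t^\theta)$ as $t\to0$.

**Example 1.1.** For $1<p<2$, the sum of a monotone mapping and a $(p-1)$-Hölder mapping belongs to $\mathcal R(p,c)$ for some $c$.

Let $\phi:C\times C\to\mathbb R$ satisfy $\phi(x,y)+\phi(y,x)\le0$, let $f:C\to(-\infty,+\infty]$ be proper, and let $\eta(x,y)+\eta(y,x)=0$. For $r>0$, the resolvent of the Mixed Equilibrium Problem (MEP) with these data is

$$T_rx=\Big\{z\in C:\ \phi(z,y)+\langle Tz,\eta(y,z)\rangle+f(y)-f(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\ \ \forall y\in C\Big\}.\tag{1.2}$$

As we check in Section 4, the mapping $M=(T_r^{-1}-I)/r$ satisfies (1.1).

In their study of split equilibrium problems, Osisiogu, Adum and Izuchukwu [13, Lemma 3.1] showed that $T_r$ is firmly nonexpansive under the sign condition

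$$\alpha(z)+\alpha(-z)\ge0.\tag{1.3}$$

Equivalently, $M$ is monotone. Mignot's differentiability theorem [11] (see also [1]) then gives $\operatorname{osc}_M(z,t)=O(t)$ almost everywhere. So almost every equilibrium $z=T_rx$ determines the datum $x$ with a Lipschitz estimate. The same holds without (1.3) if $p\ge2$, because $M+cI$ is then locally monotone. The remaining case leads to our question.

**Question.** If $1<p<2$ and (1.3) is dropped, how regular is a relaxed monotone mapping at a typical point, and how large are the sets on which it is better or worse?

Rolewicz [16] proved generic continuity for mappings of this kind. Subdifferentials of paraconvex functions (semiconvex functions with a power modulus) belong to the class, and their discontinuity sets are countably $(n-1)$-rectifiable; see [5, 18]. If both a function and its negative are paraconvex, its gradient is locally Hölder; see [8] and its references. For convex functions, Buczolich and Seuret [4] found sharp dimension bounds for the sets with a given Hölder exponent. To our knowledge, the rate of continuity at typical points under (1.1) has not been determined for $1<p<2$, even for gradients.

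Example 1.1 suggests the rate $t^{p-1}$, but this is false. For $1<p<2$ and every $n$, we prove the following.

(i) The estimate $\operatorname{osc}_M(x,t)=O(\omega(t))$ holds almost everywhere, for all $M\in\mathcal R(p,c)$, exactly when the positive nondecreasing function $\omega$ satisfies $\int_0^1\omega^{-1/(p-1)}<\infty$ (Theorem 3.6). Thus $t^{p-1}\log^b(1/t)$ is admissible exactly when $b>p-1$.

(ii) For $0<\theta<p-1$, the points at which $M$ is not $\theta$-Hölder have Hausdorff dimension at most $n-1+\theta/(p-1)$, and this bound is attained (Corollary 3.7).

(iii) On an open domain and for large $K$, the points with $(p-1)$-Hölder constant at most $Kc$ have dimension at least $n-O(K^{-1/(p-1)})$, and this order is optimal (Theorem 3.8).

**Remark 1.1.** These statements parallel the theorems of Khintchine, Jarník and Kurzweil [9] in Diophantine approximation. Our extremal examples are smoothed sawtooth series of Lévy type, whose multifractal behaviour is known from Jaffard [7]. The main point is that no mapping satisfying (1.1), in any finite dimension, is worse than these series. Comparison with infinitesimal rigid motions is an idea from the theory of bounded deformation [2]. The induction in Theorem 3.8 follows Peres and Schlag [14].

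## 2. PRELIMINARIES

We record four known results. Here $\mathcal H^s$ is Hausdorff measure and $\dim$ is Hausdorff dimension.

**Lemma 2.1.** [17] *For $0<p\le2$, the kernel $\|x\|^p+\|y\|^p-\|x-y\|^p$ is positive semidefinite on $\mathbb R^n$.*

**Lemma 2.2.** [15] *Let $I_m\subset[0,1]$ be intervals with $\sum|I_m|=\infty$. For almost every $y\in\mathbb R$, the fractional part $\{2^my\}$ lies in $I_m$ for infinitely many $m$.*

**Lemma 2.3.** [3] *Let $0<d<1$, $a_i\in\mathbb R$ and $0<t_i\to0$. If $\limsup B(a_i,t_i^d)$ has full Lebesgue measure in $\mathbb R$, then $\limsup B(a_i,t_i)$ has infinite $\mathcal H^d$ measure in every open interval.*

**Lemma 2.4.** (A special case of [10, Theorem 7.7].) *If $F\subset\mathbb R$ satisfies $\mathcal H^d(F)=\infty$, where $d>0$, and $J\subset\mathbb R^{n-1}$ is a cube, then $\mathcal H^{d+n-1}(F\times J)=\infty$.*

## 3. MAIN RESULTS

From now on,

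$$1<p<2,\qquad\gamma=p-1,\qquad q=1/\gamma>1.$$

The letters $\kappa,\kappa_1,\kappa_2,\dots$ denote constants, at least $1$, that depend only on $n$ and $p$. The value of $\kappa$ may change from line to line.

Our first lemma reduces matters to open domains. Its proof uses Minty's extension method [12].

**Lemma 3.1.** *Every $M\in\mathcal R(p,c)$ with domain $E$ has an extension in $\mathcal R(p,c)$ whose domain contains $\operatorname{int}\operatorname{conv}E$.*

*Proof.* By Zorn's lemma, we may extend the graph of $M$ to a set that is maximal subject to (1.1). Let $x\in\operatorname{int}\operatorname{conv}E$. It suffices to find $v$ with

$$\langle v,y-x\rangle\le\langle u,y-x\rangle+c\|y-x\|^p$$

for all $(y,u)$ in this set. Finitely many of these inequalities already confine $v$ to a compact set. Hence it is enough to solve each finite subsystem, given by pairs $(y_i,u_i)$.

Put $a_i=y_i-x$. If $\mu_i\ge0$, $\sum\mu_i=1$ and $\sum\mu_ia_i=0$, then (1.1) and Lemma 2.1 give

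$$\sum_i\mu_i\langle u_i,a_i\rangle=\frac12\sum_{i,j}\mu_i\mu_j\langle u_i-u_j,a_i-a_j\rangle\ge-\frac c2\sum_{i,j}\mu_i\mu_j\|a_i-a_j\|^p\ge-c\sum_i\mu_i\|a_i\|^p.$$

By Farkas' lemma, the subsystem is solvable. ■

**Lemma 3.2.** *Let $b,D\ge0$, and let real numbers $a_0,\dots,a_m$ satisfy $a_m-a_0\le D$ and $a_j-a_i\ge-b(j-i)^\gamma$ for $i<j$. For $\varepsilon>0$, the number $N$ of indices with $a_{i+1}-a_i>\varepsilon$ satisfies*

$$N\le2D/\varepsilon+(4b/\varepsilon)^qm.$$

*Proof.* Assume $N\ge1$. Removing the $N$ large steps leaves $N+1$ runs, of lengths $m_i\ge0$ with $\sum m_i\le m$. By concavity of $t^\gamma$,

$$D\ge N\varepsilon-b\sum m_i^\gamma\ge N\varepsilon-b(N+1)^{1-\gamma}m^\gamma\ge N\varepsilon-2bN^{1-\gamma}m^\gamma.$$

Thus either $N\varepsilon\le2D$ or $N^\gamma\varepsilon\le4bm^\gamma$. ■

In the next two lemmas, $M\in\mathcal R(p,c)$ has an open domain $U$, and $T$ is any selection of $M$.

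A dyadic cube is a set $Q=x_Q+[0,h]^n$, where $h=\ell(Q)$ is an integer power of $2$ and $x_Q\in h\mathbb Z^n$. We write $Q^*=x_Q+[-h,2h]^n$, and $\mathcal D_k(Q)$ for the family of $2^{kn}$ dyadic subcubes of side $2^{-k}h$. A *rigid field* is a mapping $Ry=a+Wy$ with $W$ skew-symmetric. For $Q^*\subset U$, define

$$\Omega(Q)=\operatorname{diam}M(Q^*),\qquad\beta(Q)=\inf_{R\text{ rigid}}\ \sup\{\|u-Ry\|:y\in Q^*,\ u\in My\}.$$

Clearly $\beta(Q)\le\Omega(Q)$. Fix a simplex $\Delta$, with vertices $v_0,\dots,v_n\in\mathbb Z^n$, whose interior contains $[-1,2]^n$. Put $e_{ij}=(v_i-v_j)/\|v_i-v_j\|$ for $i\ne j$.

**Lemma 3.3.** *Let $\ell(Q)=h$, $x_Q+h\Delta\subset U$ and $y_i=x_Q+hv_i$. Then*

$$\beta(Q)\le\kappa_1\Big(ch^\gamma+\max_{i\ne j}\langle Ty_i-Ty_j,e_{ij}\rangle_+\Big).\tag{3.1}$$

*In particular, $M$ is locally bounded on $U$.*

*Proof.* Let $X$ be the bracket in (3.1). By (1.1), $|\langle Ty_i-Ty_j,e_{ij}\rangle|\le\kappa X$.

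Take the affine mapping that agrees with $T$ at $y_0,\dots,y_n$, and let $S$ be the symmetric part of its derivative. Then $|\langle S(v_i-v_j),v_i-v_j\rangle|\le\kappa X/h$ for all $i,j$. Polarization in the basis $v_1-v_0,\dots,v_n-v_0$ gives $\|S\|\le\kappa X/h$. Subtracting $S(y-x_Q)$ from the affine mapping, we obtain a rigid field $R$ with $\|Ty_i-Ry_i\|\le\kappa X$ for all $i$.

Let $y\in Q^*$ and $u\in My$. Since $\langle Ry_i-Ry,y_i-y\rangle=0$, (1.1) yields

$$\langle u-Ry,y_i-y\rangle\le\langle Ty_i-Ry_i,y_i-y\rangle+c\|y_i-y\|^p\le\kappa Xh.$$

The convex hull of the vectors $y_i-y$ contains $B(0,h/\kappa)$. Hence $\|u-Ry\|\le\kappa X$. ■

The following estimate is the basis of both theorems.

**Lemma 3.4.** *Let $Q_0^*\subset U$, $\ell(Q_0)=\rho$ and $\Omega(Q_0)\le D$. Let $\sigma=q$ or $\sigma=(1+q)/2$. Then, for all $k\ge0$ and $\varepsilon>0$,*

$$\#\{Q\in\mathcal D_k(Q_0):\Omega(Q)>\varepsilon\}\le\kappa\,2^{k(n-1)}\Phi(\varepsilon),\qquad\Phi(\varepsilon):=\Big(\frac D\varepsilon\Big)^\sigma+\rho\Big(\frac c\varepsilon\Big)^q.\tag{3.2}$$

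*Proof.* We first prove (3.2) with $\beta$ in place of $\Omega$, and then deduce (3.2) itself. In both cases we may assume $\varepsilon<D$, since otherwise no cube is counted. Then $\Phi(\varepsilon)\ge D/\varepsilon\ge1$. Both bounds are trivial when $\Phi(\varepsilon)\ge2^k/\kappa$. Put $h=2^{-k}\rho$.

*Step 1: the bound for $\beta$.* The bound is trivial for bounded $k$. So we may assume that $x_Q+h\Delta\subset Q_0^*$ for all $Q\in\mathcal D_k(Q_0)$. It is also trivial if $\varepsilon\le2\kappa_1ch^\gamma$, because then $\rho(c/\varepsilon)^q\ge2^k/\kappa$.

In the remaining case, Lemma 3.3 shows that $\beta(Q)>\varepsilon$ implies

$$\langle T(x_Q+hv_i)-T(x_Q+hv_j),e_{ij}\rangle>\varepsilon/(2\kappa_1)\tag{3.3}$$

for some $i\ne j$. Fix this pair, and split $h\mathbb Z^n\cap Q_0^*$ into maximal arithmetic progressions with step $h(v_i-v_j)$. Each progression starts within distance $\kappa h$ of $\partial Q_0^*$, so there are at most $\kappa2^{k(n-1)}$ of them. Each has at most $3\cdot2^k$ steps.

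Along a progression, the numbers $\langle Ty,e_{ij}\rangle$ satisfy the hypotheses of Lemma 3.2 with $b=c(h\|v_i-v_j\|)^\gamma$. Hence the number of its steps that exceed $\varepsilon/(2\kappa_1)$ is at most

$$\kappa\big(D/\varepsilon+(c/\varepsilon)^qh2^k\big)\le\kappa\Phi(\varepsilon).$$

Different cubes give different steps in (3.3). Summing over progressions and pairs proves the bound for $\beta$.

*Step 2: removing the rigid fields.* Let $Q=Q_k\subset Q_{k-1}\subset\dots\subset Q_0$, with $Q_j\in\mathcal D_j(Q_0)$. Choose a rigid field $R_j$ attaining $\beta(Q_j)$, and let $W_j$ be its linear part. On $Q_j^*\subset Q_{j-1}^*$ we have $\|R_jy-R_{j-1}y\|\le\beta(Q_j)+\beta(Q_{j-1})$. On $Q_0^*$, the field $R_0$ stays within $2D$ of a constant. Consequently,

$$\ell(Q_j)\|W_j-W_{j-1}\|\le\beta(Q_j)+\beta(Q_{j-1}),\qquad\rho\|W_0\|\le2D.$$

Since $\Omega(Q)\le2\beta(Q)+3\sqrt n\,h\|W_k\|$, it follows that

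$$\Omega(Q)\le\kappa_2\Big(2^{-k}D+\sum_{i=0}^k2^{-i}\beta(Q_{k-i})\Big).$$

If $\varepsilon\le2\kappa_22^{-k}D$, then $\Phi(\varepsilon)\ge2^k/(2\kappa_2)$ and (3.2) is trivial. Otherwise, $\Omega(Q)>\varepsilon$ forces

$$\beta(Q_{k-i})>\varepsilon_i:=\frac{2^i\varepsilon}{4\kappa_2(i+1)^2}$$

for some $0\le i\le k$. Each cube of $\mathcal D_{k-i}(Q_0)$ contains $2^{in}$ cubes of $\mathcal D_k(Q_0)$. By Step 1, the left side of (3.2) is therefore at most

$$\kappa\sum_{i=0}^k2^{in}2^{(k-i)(n-1)}\Phi(\varepsilon_i)\le\kappa2^{k(n-1)}\Phi(\varepsilon)\sum_{i\ge0}(i+1)^{2q}2^{i(1-\sigma)}.$$

The series converges because $\sigma>1$. ■

We now construct the extremal mappings. Set

$$c_p=\sup_{t>0}\ t^{-\gamma}\sum_{m\ge0}2^{-m\gamma}\min\{1,2^mt\}.$$

Splitting the sum where $2^mt$ passes $1$ shows that $1\le c_p<\infty$.

**Lemma 3.5.** *Let $0<w_m\le(8c_p)^{-q}2^{-m}$ for $m\ge0$, and define*

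$$g(y)=-\sum_{m\ge0}\frac{2^{-m\gamma}}{w_m}\int_0^{w_m}\{2^m(y-\xi)\}\,d\xi,\qquad\Lambda x=(g(x_1),0,\dots,0).$$

*Then $\Lambda$ is a bounded continuous gradient on $\mathbb R^n$, it belongs to $\mathcal R(p,c_p)$, and*

$$g(a+w_m)-g(a)\ge\tfrac12\,2^{-m\gamma}\quad\forall a\in2^{-m}\mathbb Z.\tag{3.4}$$

*Proof.* The terms of the series are continuous, and the series converges uniformly. When $y$ increases by $t$, the $m$-th term of $g$ decreases by at most $2^{-m\gamma}\min\{1,2^mt\}$. Hence $g(y+t)-g(y)\ge-c_pt^\gamma$, which gives (1.1).

From $a$ to $a+w_m$, the $m$-th term increases by exactly $2^{-m\gamma}(1-2^mw_m)$. Thus $g(a+w_m)-g(a)\ge2^{-m\gamma}-c_pw_m^\gamma$, and (3.4) follows. ■

Multiplying $\Lambda$ by $c/c_p$ gives examples in $\mathcal R(p,c)$ for any $c>0$.

**Theorem 3.6.** *Let $1<p<2$ and $n-1<s\le n$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, and put*

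$$I(s,\omega)=\int_0^1t^{s-n}\,\omega(t)^{-1/(p-1)}\,dt.$$

(i) *If $I(s,\omega)<\infty$, then every $M\in\mathcal R(p,c)$, with any domain $E\subset\mathbb R^n$, satisfies $\operatorname{osc}_M(x,t)=o(\omega(t))$ as $t\to0$ for $\mathcal H^s$-almost every $x\in E$.*

(ii) *If $I(s,\omega)=\infty$, then there is a bounded continuous gradient $\Lambda\in\mathcal R(p,c_p)$ on $\mathbb R^n$ for which the set*

$$\Big\{x:\ \limsup_{t\to0}\operatorname{osc}_\Lambda(x,t)/\omega(t)=\infty\Big\}$$

*has full Lebesgue measure if $s=n$, and infinite $\mathcal H^s$ measure in every nonempty open set if $s<n$.*

*Proof.* Put $d=s-n+1\in(0,1]$.

(i) Let $U=\operatorname{int}\operatorname{conv}E$. The set $E\setminus U$ lies in the boundary of a convex set, so it is $\mathcal H^s$-null. By Lemma 3.1, we may therefore assume that the domain is $U$.

Fix $\delta>0$ and a dyadic cube $Q_0$ with $Q_0^*\subset U$ and $\ell(Q_0)\le1$. By Lemma 3.3, $\Omega(Q_0)<\infty$. Let $\mathcal B_j$ be the family of dyadic cubes $Q\subset Q_0$ of side $2^{-j}$ with $\Omega(Q)>\delta\omega(2^{-j-1})$. Lemma 3.4 with $\sigma=q$ gives finite constants $L,L'$ such that

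$$\sum_j\sum_{Q\in\mathcal B_j}\ell(Q)^s\le L\sum_j2^{-jd}\omega(2^{-j-1})^{-q}\le L'I(s,\omega)<\infty.$$

Hence $\mathcal H^s$-almost every $x\in Q_0$ lies in only finitely many of these cubes.

Take such an $x$, and let $2^{-j-1}<t\le2^{-j}$ with $j$ large. If $Q\subset Q_0$ is a dyadic cube of side $2^{-j}$ containing $x$, then $B(x,t)\subset Q^*$. So $\operatorname{osc}_M(x,t)\le\Omega(Q)\le\delta\omega(t)$. Countably many choices of $Q_0$ and $\delta$ prove (i).

(ii) Divergence forces $\omega(0+)=0$. Let $\tau_m=\sup\{t\in(0,1]:\omega(t)\le2^{-m\gamma}\}>0$. Then

$$\omega(t)^{-q}\le1+\sum_{m\ge0}2^{m+1}\mathbf 1_{\{t\le\tau_m\}}.$$

Integrating against $t^{d-1}$ gives $\sum2^m\tau_m^d=\infty$. The series $\sum_m2^m\tau_{m+l}^d$ therefore diverges for each fixed $l$. So we can choose nonnegative integers $l_m\to\infty$ slowly enough that $\sum2^m\tau_{m+l_m}^d=\infty$. Apply Lemma 3.5 with

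$$w_m=\min\{\tau_{m+l_m}/4,\ (8c_p)^{-q}2^{-m/d}\}.$$

These numbers satisfy

$$2^mw_m^d<1,\qquad\sum_m2^mw_m^d=\infty,\qquad\omega(3w_m)\le2^{-(m+l_m)\gamma}.\tag{3.5}$$

Let $F$ be the set of $y\in\mathbb R$ with $\operatorname{dist}(y,2^{-m}\mathbb Z)\le w_m$ for infinitely many $m$. If $x_1\in F$, then (3.4) and (3.5) give, for those $m$,

$$\operatorname{osc}_\Lambda(x,3w_m)\ge\tfrac12\,2^{-m\gamma}\ge\tfrac12\,2^{l_m\gamma}\omega(3w_m).$$

Thus the set in (ii) contains $F\times\mathbb R^{n-1}$.

By Lemma 2.2, almost every $y$ satisfies $\operatorname{dist}(y,2^{-m}\mathbb Z)\le w_m^d$ infinitely often. This settles the case $d=1$. If $d<1$, apply Lemma 2.3 to the balls $B(a,w_m)$ with $a\in2^{-m}\mathbb Z\cap[-m,m]$, and then use Lemma 2.4. ■

Since only small values of $t$ matter, we may take $\omega(t)=t^\gamma\log^b(1/t)$ near $0$, or $\omega(t)=t^\theta$. This gives the following.

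**Corollary 3.7.** *Let $1<p<2$ and $M\in\mathcal R(p,c)$.*

(i) *For $b>p-1$, we have $\operatorname{osc}_M(x,t)=o(t^{p-1}\log^b(1/t))$ almost everywhere. For $b=p-1$, even the corresponding $O$-estimate can fail almost everywhere.*

(ii) *For $0<\theta<p-1$, the points at which $M$ is not $\theta$-Hölder form a set of dimension at most $n-1+\theta/(p-1)$. Equality holds for some continuous gradient.*

**Remark 3.1.** By Mignot's theorem, the mappings of Example 1.1 are $(p-1)$-Hölder at almost every point. Hence the counterexample in Corollary 3.7(i) has no such decomposition on any nonempty open set.

We next show that the logarithm can always be avoided on a set of full dimension. For $M\in\mathcal R(p,c)$ with domain $U$, let

$$S_K(M)=\Big\{x\in U:\ \limsup_{t\to0}t^{-(p-1)}\operatorname{osc}_M(x,t)\le Kc\Big\}.$$

**Theorem 3.8.** *Let $1<p<2$. There are constants $K_0$ and $\kappa$, depending only on $n$ and $p$, with the following properties.*

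(i) *If $M\in\mathcal R(p,c)$ has an open domain $U$, then for every nonempty open $G\subset U$ and every $K\ge K_0$,*

$$\dim(S_K(M)\cap G)\ge n-\kappa K^{-1/(p-1)}.$$

*In particular, the points of $G$ at which $M$ is $(p-1)$-Hölder have dimension $n$.*

(ii) *There is a bounded continuous gradient $\Lambda\in\mathcal R(p,c_p)$ on $\mathbb R^n$ such that, for every $K\ge K_0$,*

$$\dim S_K(\Lambda)\le n-\kappa^{-1}K^{-1/(p-1)}.$$

*Proof.* (i) We may assume $c=1$. Call a cube $Q$ *$A$-good* if $\Omega(Q)\le A\ell(Q)^\gamma$. By Lemma 3.4, if $Q$ is $B$-good, then the proportion of cubes in $\mathcal D_k(Q)$ that are not $A$-good is at most

$$\kappa_3\big((B/A)^\sigma2^{-k(1-\gamma\sigma)}+A^{-q}\big).\tag{3.6}$$

Put $B_0=(2\kappa_3)^\gamma$. Start from any dyadic cube $Q$ with $Q^*\subset G$; it is $B$-good for some $B$. For $\sigma=(1+q)/2$ and $A=B_0$, the quantity (3.6) tends to $1/2$ as $k\to\infty$. Hence there is a $B_0$-good cube $Q_0$ with $Q_0^*\subset G$.

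Now fix $A=K/2$ and $\delta=\kappa_3(B_0^q+1)A^{-q}$. Let $k$ be the least positive integer with $2^{-k(1-\gamma)/2}\le A^{-q}$. Since $k=O(\log K)$, we can choose $K_0$ so that $A\ge B_0$ and $3k\delta\le1/4$ for all $K\ge K_0$. From now on, *good* means $A$-good and *bad* means not good. The two choices of $\sigma$ in (3.6) give:

(a) for every $j$, the proportion of bad cubes in $\mathcal D_j(Q_0)$ is at most $\delta$;

(b) if $Q\subset Q_0$ is good, the proportion of bad cubes in $\mathcal D_k(Q)$ is at most $\delta$.

Define $s>0$ by $2^s=2^n(1-3\delta)$, so that $n-s\le\kappa K^{-q}$. Suppose, for a contradiction, that $\mathcal H^s(S_K(M)\cap Q_0)=0$. Then $S_K(M)\cap Q_0$ is covered by sets $F_i$ of diameter at most $2^{-j_i}\ell(Q_0)$, where $j_i\ge1$ and $\sum_i2^{-j_is}\le3^{-n}\delta$. For each $i$, *mark* the cubes of $\mathcal D_{j_i}(Q_0)$ that meet $F_i$. There are at most $3^n$ of them, so $\mathcal D_j(Q_0)$ contains at most $\delta2^{js}$ marked cubes.

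Let $\mathcal S_0=\{Q_0\}$, and let $\mathcal S_j$ consist of the good unmarked children of the cubes of $\mathcal S_{j-1}$. Put $V_j=2^{-jn}\#\mathcal S_j$. A bad child discarded at stage $j$ lies in a cube of $\mathcal S_{(j-k)_+}$. Hence (a) and (b) give

$$V_j\ge V_{j-1}-\delta V_{(j-k)_+}-\delta(1-3\delta)^j.\tag{3.7}$$

We claim that $V_j\ge(1-3\delta)V_{j-1}$ for all $j\ge1$. If this holds at all earlier stages, then

$$V_{(j-k)_+}\le(1-3\delta)^{-k}V_{j-1}\le2V_{j-1},\qquad(1-3\delta)^j\le V_{j-1},$$

and (3.7) gives the claim at stage $j$.

Thus every $\mathcal S_j$ is nonempty. By König's lemma, there are nested cubes $Q_j\in\mathcal S_j$; let $x$ be their common point. For $\ell(Q_j)/2<t\le\ell(Q_j)$,

$$\operatorname{osc}_M(x,t)\le\Omega(Q_j)\le A(2t)^\gamma\le Kt^\gamma.$$

So $x\in S_K(M)\cap Q_0$, and $x\in F_i$ for some $i$. But then $Q_{j_i}$ is marked, a contradiction. This proves (i).

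(ii) Apply Lemma 3.5 with $w_m=(8c_p)^{-q}4^{-m}$, and put $\zeta=\frac12(4Kc_p)^{-q}$. If $m$ is large and $\operatorname{dist}(x_1,2^{-m}\mathbb Z)\le\zeta2^{-m}$, then (3.4) gives

$$\operatorname{osc}_\Lambda(x,2\zeta2^{-m})\ge\tfrac12\,2^{-m\gamma}=2Kc_p(2\zeta2^{-m})^\gamma.$$

For $x\in S_K(\Lambda)$, this can happen only finitely often. Choose $l$ with $2^{-l}\le\zeta<2^{1-l}$. Then, from some place on, the binary expansion of $x_1$ contains no $l$ consecutive zeros.

Let $N_m$ be the number of binary words of length $m$ without $l$ consecutive zeros. Classifying words by the position of the first $1$ gives $N_m=N_{m-1}+\dots+N_{m-l}$ for $m\ge l$. The number $\lambda=2-2^{-l}$ satisfies $\sum_{i=1}^l\lambda^{-i}\le1$, so $N_m=O(\lambda^m)$ by induction. Covering by dyadic cubes and taking a countable union, we obtain

$$\dim S_K(\Lambda)\le n-1+\log_2\lambda\le n-2^{-l-1}\le n-\zeta/4.\qquad■$$

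## 4. MIXED EQUILIBRIUM PROBLEMS AND PARACONVEX FUNCTIONS

Throughout this section, $s$ and $\omega$ are as in Theorem 3.6. If $I(s,\omega)<\infty$, then

$$t\,\omega(t)^{-q}\le\int_0^t\xi^{s-n}\omega(\xi)^{-q}d\xi\to0,\quad\text{so that}\quad t^\gamma=o(\omega(t)).\tag{4.1}$$

We first return to the resolvent (1.2). No continuity or convexity of the data $\phi,T,\eta,f$ is needed, and $T_rx$ may be empty or contain several points.

**Corollary 4.1.** *Let $\phi$, $f$ and $\eta$ be as in (1.2). Let $T$ be relaxed $\eta$-$\alpha$ monotone with $\alpha\ge-c\|\cdot\|^p$, where $1<p<2$, and fix $r>0$. If $I(s,\omega)<\infty$, then for $\mathcal H^s$-almost every $z$ in the range of $T_r$ there is exactly one $x_z$ with $z\in T_rx_z$, and*

$$\sup\{\|x-x_z\|:\ T_rx\cap B(z,t)\ne\emptyset\}=o(\omega(t))\quad\text{as }t\to0.$$

*If $I(s,\omega)=\infty$, this fails for some such problem with $T$ continuous.*

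*Proof.* Let $z\in T_rx$ and $z'\in T_rx'$. Since $f$ is proper, it is finite at $z$ and $z'$. Put $u=(x-z)/r$ and $u'=(x'-z')/r$. Test the inequality for $z$ at $z'$, test that for $z'$ at $z$, and add. This gives

$$\langle u-u',z-z'\rangle\ge\langle Tz-Tz',\eta(z,z')\rangle\ge-c\|z-z'\|^p.$$

Hence $M=(T_r^{-1}-I)/r$ belongs to $\mathcal R(p,c)$. By Theorem 3.6(i), $\operatorname{osc}_M(z,t)=o(\omega(t))$ for $\mathcal H^s$-almost every $z$, and $Mz$ is then a singleton. The supremum in the statement is at most $t+r\operatorname{osc}_M(z,t)$, so (4.1) completes the first part.

For the converse, take $C=\mathbb R^n$, $\phi=f=0$, $\eta(x,y)=x-y$ and $T=(c/c_p)\Lambda$, with $\Lambda$ from Theorem 3.6(ii). Then $T_r^{-1}=I+rT$. Adding the identity only enlarges the increments (3.4), so the same exceptional set works. ■

For smooth nondegenerate kernels, the conclusions hold for $T$ itself.

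**Corollary 4.2.** *Let $T$ be relaxed $\eta$-$\alpha$ monotone on an open set $U\subset\mathbb R^n$, with $\alpha\ge-c\|\cdot\|^p$ and $1<p<2$. Suppose that $\eta$ is of class $C^2$, that $\eta(x,x)=0$, and that its derivative $L(x)$ in the first variable at $(x,x)$ is invertible for all $x\in U$. If $I(s,\omega)<\infty$, then $\operatorname{osc}_T(x,t)=o(\omega(t))$ for $\mathcal H^s$-almost every $x\in U$. Moreover, the points at which $T$ is $(p-1)$-Hölder have dimension $n$ in every nonempty open subset of $U$.*

*Proof.* Locally, $\eta(x,y)$ differs by $O(\|x-y\|^2)$ from both $L(x)(x-y)$ and $L(y)(x-y)$.

Fix $x_0\in U$, and let $y_1,\dots,y_{2n}$ be the points at a small distance $h$ from $x_0$ in the coordinate directions. For $x$ near $x_0$, the convex hull of the vectors $\eta(x,y_i)$ contains a fixed ball about $0$. The numbers $\langle Tx,\eta(x,y_i)\rangle$ are bounded below, by relaxed monotonicity. Hence $T$ is bounded near $x_0$.

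On a small ball about $x_0$, the mapping $Mx=L(x)^*Tx$ therefore satisfies

$$\langle Mx-My,x-y\rangle=\langle Tx-Ty,\eta(x,y)\rangle+O(\|x-y\|^2)\ge-c'\|x-y\|^p$$

for some $c'$. Also, $\operatorname{osc}_T(x,t)=O(\operatorname{osc}_M(x,t)+t)$. Now apply Theorems 3.6(i) and 3.8(i), together with (4.1). ■

Finally, call a function $f:U\to\mathbb R$ on an open set *$p$-paraconvex* if there is $c>0$ such that each $x\in U$ admits a vector $u$ with

$$f(y)\ge f(x)+\langle u,y-x\rangle-c\|y-x\|^p\quad\forall y\in U.\tag{4.2}$$

The next result is the substitute for Alexandrov's theorem in this class.

**Corollary 4.3.** *Let $1<p<2$. If $\int_0^1\omega^{-1/(p-1)}<\infty$, then every $p$-paraconvex function on an open subset of $\mathbb R^n$ satisfies*

$$f(y)=f(x)+\langle\nabla f(x),y-x\rangle+o\big(\|y-x\|\,\omega(\|y-x\|)\big)\quad\text{as }y\to x,$$

*for almost every $x$. If the integral diverges, there is a $p$-paraconvex $C^1$ function for which the expansion fails almost everywhere, even with $O$ in place of $o$.*

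*Proof.* Let $Mx$ be the set of vectors $u$ satisfying (4.2). Then $M\in\mathcal R(p,2c)$, and for $u\in Mx$ and $v\in My$,

$$-c\|y-x\|^p\le f(y)-f(x)-\langle u,y-x\rangle\le\langle v-u,y-x\rangle+c\|y-x\|^p.$$

The first assertion follows from Theorem 3.6(i) and (4.1).

For the second, take $g$, $w_m$, $l_m$ and $F$ from the proof of Theorem 3.6(ii) with $s=n$. Let $P(y)=\int_0^yg$ and $f(x)=P(x_1)$. Integrating the one-sided bound for $g$ shows that $f$ is $p$-paraconvex. For $a\in2^{-m}\mathbb Z$ and $w=w_m$, the same bound and (3.4) give

$$P(a+2w)-P(a+w)-P(a)+P(a-w)\ge w\big(\tfrac12\,2^{-m\gamma}-2c_pw^\gamma\big)\ge\tfrac14\,w\,2^{-m\gamma}.$$

The combination on the left vanishes on affine functions. If $x_1\in F$, then for infinitely many $m$ we can choose $a$ so that all four points lie within $3w_m$ of $x_1$. An $O$-expansion at $x$ would then give $2^{-m\gamma}=O(\omega(3w_m))$ along these $m$. This contradicts (3.5), because $l_m\to\infty$. Since $F$ has full measure, the proof is complete. ■
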